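\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Xhat}{\hat{\mathcal{X}}}
\newcommand{\atom}{\mathcal{A}}
\newcommand{\clos}{\mathcal{C}(\mathcal{G})}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[A Short Proof of the Branch-and-Bound Tree Hierarchy]{A Short Proof of the Hierarchy of Outer Approximations from Branch-and-Bound Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  This paper gives a short and self-contained proof of the theorem of Roland, Sugishita, Forel, Emine, Fukasawa, and Vidal that orders four outer approximations obtained from a Branch-and-Bound~(BB) tree. We read a flow on the tree as a random walk from the root to a leaf, and we estimate the tail of the dual bound at which the walk stops. The mixing-set constraints and the star tree inequalities both follow from this one estimate. For strictness and incomparability, we exhibit five points for a binary program with one constraint and a tree with three leaves, the smallest possible number. Each point is checked by substitution, so that neither value functions nor separation problems enter the proof.
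\end{abstract}

\keywords{Branch-and-bound, mixed-binary programming, network flows, mixing sets, Markov's inequality}
\subjclass[2020]{90C11, 90C57}

\maketitle

\section{Introduction}
\label{sec:introduction}

A run of the Branch-and-Bound~(BB) method of Land and Doig~\cite{land} leaves behind a tree whose nodes are labeled with lower bounds on the objective. For a mixed-binary linear program with feasible region~$F$, Roland et al.~\cite{roland} turn these data into four relaxations of~$F$. They are a disjunctive approximation~$O_1$, a network-flow-based approximation~$O_2$, a mixing-set-based approximation~$O_3$, and the closure~$\clos$ of the star tree inequalities. Their main result~\cite[Theorem~2]{roland} is the chain
\begin{equation*}
  F \subseteq O_1 = \proj_x (\conv (Q)) \subseteq O_2 \subseteq O_3 \cap \clos,
\end{equation*}
where~$Q$ is a mixed-binary set that encodes the tree. The theorem adds that each inclusion may be strict and that neither of~$O_3$ and~$\clos$ need contain the other.

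This paper proves the whole theorem directly from the definitions. The only tools are Markov's inequality and the union bound on a finite probability space.

\subsection{Contributions.}

\begin{enumerate}
  \item We derive the two inclusions~$O_2 \subseteq O_3$ and~$O_2 \subseteq \clos$ from one tail estimate (Lemma~\ref{lem:tail}). The set~$O_2$ bounds the mean of a random dual bound. The constraints of~$O_3$ then come from Markov's inequality with one threshold, and the star tree inequalities come from the same inequality with several thresholds. This argument takes the place of two dominance computations and an induction over the tree~\cite[Propositions~5 and~8, Lemma~3]{roland}.

  \item We establish strictness and incomparability without solving any optimization problem. In~\cite{roland}, the four sets are first identified as epigraphs of value functions, in part through the separation problem of~$O_2$, and eight optimal values are then computed~\cite[Lemma~1, Propositions~3(i) and~10, Appendix~C]{roland}. Here, five points are substituted into explicit inequalities (Table~\ref{tab:points}). The instance is purely binary, and its tree is as small as possible.
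\end{enumerate}

\subsection{Relevant literature.}

The reuse of a BB tree goes back at least to the sensitivity analysis of Schrage and Wolsey~\cite{schrage}, recently extended by Deza et al.~\cite{deza}. The approximations studied here draw on disjunctive programming~\cite{balas}, on mixing sets and their star inequalities~\cite{atamturk,gunluk,luedtke}, and on the strong-branching inequalities of K{\i}l{\i}n\c{c} et al.~\cite{kilinc}.

The closest work is~\cite{roland}, which contains the only earlier proof that we know of. The definitions and the theorem are due to its authors. We invoke none of their results, but we owe them several ingredients. Proposition~\ref{prop:first} condenses their Propositions~1 and~2. The second inequality of Lemma~\ref{lem:tail} is their Lemma~3, obtained here by a union bound. The telescoping sum behind Inequality~\eqref{eq:round} is the usual one for star inequalities, and it also appears in their Proposition~8. Finally, our example comes from theirs by pruning two leaves, shifting the dual bounds, and changing the underlying program. It keeps their two test values of~$(x_1, x_2)$ and their flows on the remaining subtree.

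The probabilistic reading of a flow is classical. It is a form of path decomposition~\cite{ahuja}, and it underlies the randomized rounding of Raghavan and Thompson~\cite{raghavan}. Zuckerberg~\cite{zuckerberg} uses probability measures in a related way to prove convex hull descriptions.

\subsection{Outline.}

Section~\ref{sec:flow} fixes the notation and treats~$O_1$ and~$O_2$. Section~\ref{sec:mixing} treats~$O_3$ and~$\clos$. Section~\ref{sec:strict} gives the example and assembles the theorem, and Section~\ref{sec:conclusion} contains closing comments.

\section{The Disjunctive and Network-Flow-based Outer Approximations}
\label{sec:flow}

In this section, we recall the setting of~\cite{roland} and prove the part of the chain that ends at~$O_2$.

\subsection{Notation and Assumptions}
\label{sec:notation}

We minimize~$c^\top x$ over~$F := \{x \in \mathcal{X} : Ax \geq h\}$. The set~$\mathcal{X} \subseteq \R^n$ restricts some coordinates to~$\{0,1\}$ and the others to closed, possibly unbounded, intervals. Replacing~$\{0,1\}$ by~$[0,1]$ gives the box~$\Xhat$.

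A BB tree has a finite node set~$V$, a root~$r$, and a leaf set~$L$. Each node~$u \notin L$ branches on a binary variable and has two children~$u_0$ and~$u_1$, which fix this variable to zero and to one. As in~\cite{roland}, no variable is fixed twice on a path from the root.\footnote{This convention is stated in~\cite[Remark~4]{roland} and is used in the proof of~\cite[Lemma~3]{roland}.} The sets~$I^0_v$ and~$I^1_v$ index the variables fixed to zero and to one on the path from~$r$ to~$v$. We say that a point~$x$ \emph{follows}~$v$ if~$x_i = 0$ for all~$i \in I^0_v$ and~$x_i = 1$ for all~$i \in I^1_v$. Every point of~$\mathcal{X}$ follows exactly one leaf.

Each node~$v$ carries a dual bound~$l_v \in \R$. The bounds are \emph{valid}, meaning that~$c^\top x \geq l_v$ whenever~$x \in F$ follows~$v$. They are also \emph{monotone}, meaning that they do not decrease from a node to its children. The tree may be partial.

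\subsection{Definition and Validity of the Outer Approximations}

The atom of a leaf~$w$ and the disjunctive approximation are
\begin{equation*}
  \atom_w := \{ x \in \Xhat : x \text{ follows } w, \ c^\top x \geq l_w \},
  \qquad
  O_1 := \conv \Big( \bigcup_{w \in L} \atom_w \Big).
\end{equation*}
Let~$x \in \Xhat$. If~$u$ branches on~$x_i$, its children have the \emph{capacities}~$\eta_{u_0} (x) := 1 - x_i$ and~$\eta_{u_1} (x) := x_i$. A \emph{flow for~$x$} is a vector~$z \in [0,1]^V$ such that
\begin{equation}
  \label{eq:flow}
  z_r = 1, \qquad z_u = z_{u_0} + z_{u_1} \quad (u \notin L), \qquad z_v \leq \eta_v (x) \quad (v \neq r).
\end{equation}
The network-flow-based approximation~$O_2$ consists of the points~$x \in \Xhat$ that have a flow~$z$ with
\begin{equation}
  \label{eq:mean}
  c^\top x \geq \sum_{w \in L} l_w z_w.
\end{equation}
The set~$Q$ consists of those pairs~$(x, z)$ of this kind in which~$z$ is binary.

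\begin{proposition}
  \label{prop:first}
  We have~$F \subseteq O_1 = \proj_x (\conv (Q)) \subseteq O_2$.
\end{proposition}

\begin{proof}
  The binary solutions of the equations in~\eqref{eq:flow} are the indicator vectors of the paths from~$r$ to a leaf. For the path to~$w$ and a point~$x \in \Xhat$, the capacity constraints hold exactly when~$x$ follows~$w$, and Inequality~\eqref{eq:mean} reads~$c^\top x \geq l_w$. Hence,~$\proj_x (Q) = \bigcup_{w \in L} \atom_w$. This set contains~$F$ because the bounds are valid. It is contained in~$O_2$, which is convex as the projection of a polyhedron. The claim follows by taking convex hulls, an operation that commutes with projection.
\end{proof}

\section{The Mixing-Set-based Outer Approximation and the Star Tree Inequalities}
\label{sec:mixing}

We now define the two remaining sets and show, by a common argument, that both contain~$O_2$.

\subsection{Definition of the Outer Approximations}

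Let~$\mu := \min_{w \in L} l_w$ and~$V^> := \{v \in V : l_v > \mu\}$. The mixing-set-based approximation~$O_3$ consists of the points~$x \in \Xhat$ that have a flow~$z$ with
\begin{equation}
  \label{eq:mixing}
  c^\top x \geq \mu + (l_v - \mu) z_v, \qquad v \in V.
\end{equation}

Next, fix a node~$t_1 \in V^>$ of largest dual bound. Extend it to a sequence~$t_1, \dots, t_k$ of~$k \geq 1$ distinct nodes of~$V^>$ with~$l_{t_1} \geq \dots \geq l_{t_k}$, and put~$l_{t_{k+1}} := \mu$. The \emph{star tree inequality}~(STI) of this sequence is
\begin{equation}
  \label{eq:sti}
  c^\top x \geq l_{t_1} - \sum_{j=1}^k (l_{t_j} - l_{t_{j+1}}) \Delta_{t_j} (x),
\end{equation}
where
\begin{equation*}
  \Delta_v (x) := \min \Big\{ 1, \ \sum_{i \in I^1_v} (1 - x_i) + \sum_{i \in I^0_v} x_i \Big\}.
\end{equation*}
The closure~$\clos$ is the set of points of~$\R^n$ that satisfy all STIs. There are no STIs if~$V^>$ is empty.

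\subsection{Validity of the Outer Approximations}

A flow~$z$ defines a random walk that starts at~$r$, moves from a node~$u$ to its child~$v$ with probability~$z_v / z_u$, and stops at a leaf. Nodes without flow are never entered, so the ratios are defined, and they sum to one by~\eqref{eq:flow}. Multiplying them along a path shows that the walk visits each node~$v$ with probability~$z_v$. Let~$Y$ be the dual bound of the leaf at which the walk stops. Then~$Y \geq \mu$, and Inequality~\eqref{eq:mean} says that~$c^\top x \geq \Exp [Y]$.

\begin{lemma}
  \label{lem:tail}
  If~$z$ is a flow for~$x \in \Xhat$, then every node~$v$ satisfies
  \begin{equation*}
    \Prob (Y \geq l_v) \geq z_v \geq 1 - \Delta_v (x).
  \end{equation*}
\end{lemma}

\begin{proof}
  If the walk visits~$v$, then~$Y \geq l_v$ by monotonicity. This is the first inequality. If the walk misses~$v$, then it visits the sibling of some node on the path from~$r$ to~$v$. These siblings have the capacities~$1 - x_i$ for~$i \in I^1_v$ and~$x_i$ for~$i \in I^0_v$, and each is visited with probability at most its capacity. The union bound gives~$1 - z_v \leq \Delta_v (x)$.
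\end{proof}

\begin{proposition}
  \label{prop:second}
  We have~$O_2 \subseteq O_3 \cap \clos$.
\end{proposition}

\begin{proof}
  Let~$x \in O_2$, and take a flow~$z$ for~$x$ with~$c^\top x \geq \Exp [Y]$. For~$v \in V^>$, Markov's inequality for~$Y - \mu \geq 0$ and Lemma~\ref{lem:tail} give
  \begin{equation*}
    c^\top x - \mu \geq \Exp [Y - \mu] \geq (l_v - \mu) \, \Prob (Y \geq l_v) \geq (l_v - \mu) z_v.
  \end{equation*}
  For the other nodes, Inequality~\eqref{eq:mixing} follows from~$c^\top x \geq \Exp [Y] \geq \mu$. Thus,~$x \in O_3$.

  Now consider an STI. Rounding~$Y$ down to the nearest of the levels~$l_{t_1} \geq \dots \geq l_{t_{k+1}} = \mu$ gives
  \begin{equation}
    \label{eq:round}
    Y \geq l_{t_1} - \sum_{j=1}^k (l_{t_j} - l_{t_{j+1}}) \, \mathbf{1} [Y < l_{t_j}],
  \end{equation}
  since the right-hand side telescopes to the first level that does not exceed~$Y$. By Lemma~\ref{lem:tail}, we have~$\Prob (Y < l_{t_j}) \leq \Delta_{t_j} (x)$. Taking expectations in~\eqref{eq:round} therefore yields~\eqref{eq:sti}, and~$x \in \clos$.
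\end{proof}

\section{Strictness of the Hierarchy}
\label{sec:strict}

One instance distinguishes all the sets. We first write out what the definitions say for this instance, and we then list five points.

\begin{example}
  \label{ex:strict}
  Let~$c^\top x = -x_1 + x_2 + 2 x_3$ and~$F = \{ x \in \{0,1\}^3 : x_3 \geq x_1 \}$, and take the tree of Figure~\ref{fig:tree}. Its bounds are monotone, and they are valid because~$c^\top x \geq x_1 + x_2$ on~$F$. Here,~$\Xhat = [0,1]^3$, $\mu = 0$, and~$V^> = \{b_0, b_1\}$.
\end{example}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[
      nd/.style = {draw, circle, minimum size = 7mm, inner sep = 0pt},
      lf/.style = {draw, minimum size = 7mm, inner sep = 1pt},
      every label/.style = {font = \footnotesize},
      lab/.style = {font = \footnotesize, inner sep = 2pt}]
    \node[nd, label = {above:$l_r = 0$}] (r) at (0, 0) {$r$};
    \node[lf, label = {left:$l_a = 0$}] (a) at (-1.8, -1.1) {$a$};
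    \node[nd, label = {right:$l_b = 0$}] (b) at (1.8, -1.1) {$b$};
    \node[lf, label = {left:$l_{b_0} = 1$}] (b0) at (0.6, -2.6) {$b_0$};
    \node[lf, label = {right:$l_{b_1} = 2$}] (b1) at (3.0, -2.6) {$b_1$};
    \draw (r) -- node[lab, above left] {$x_1 = 0$} (a);
    \draw (r) -- node[lab, above right] {$x_1 = 1$} (b);
    \draw (b) -- node[lab, left] {$x_2 = 0$} (b0);
    \draw (b) -- node[lab, right] {$x_2 = 1$} (b1);
  \end{tikzpicture}
  \caption{The three-leaf tree of Example~\ref{ex:strict} and its dual bounds.}
  \label{fig:tree}
\end{figure}

\emph{Set~$O_1$.} On~$\atom_a$, we have~$x_1 = 0$. On~$\atom_{b_0}$ and~$\atom_{b_1}$, the dual bound forces~$x_3 = 1$. Hence,~$x_3 \geq x_1$ holds on every atom, and therefore on~$O_1$.

\emph{Sets~$O_2$ and~$O_3$.} The constraints~\eqref{eq:flow} force~$z_a = 1 - x_1$ and~$z_b = x_1$. A flow for~$x \in \Xhat$ thus amounts to a pair~$(\alpha, \beta) = (z_{b_0}, z_{b_1})$ with
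\begin{equation*}
  \alpha + \beta = x_1, \qquad 0 \leq \alpha \leq 1 - x_2, \qquad 0 \leq \beta \leq x_2.
\end{equation*}
The point~$x$ lies in~$O_2$ exactly when some such pair has~$c^\top x \geq \alpha + 2 \beta$, which implies~$c^\top x \geq x_1$. It lies in~$O_3$ exactly when some such pair has~$c^\top x \geq \max \{\alpha, 2 \beta\}$, which implies~$c^\top x \geq x_1 / 2$.

\emph{Set~$\clos$.} There are two STIs, namely
\begin{equation*}
  c^\top x \geq 2 - 2 \Delta_{b_1} (x)
  \qquad \text{and} \qquad
  c^\top x \geq 2 - \Delta_{b_1} (x) - \Delta_{b_0} (x).
\end{equation*}
At~$(x_1, x_2) = (\frac12, \frac12)$, we have~$\Delta_{b_0} = \Delta_{b_1} = 1$, so both read~$c^\top x \geq 0$. At~$(x_1, x_2) = (1, \frac13)$, we have~$\Delta_{b_0} = \frac13$ and~$\Delta_{b_1} = \frac23$, so the second reads~$c^\top x \geq 1$.

Each row of Table~\ref{tab:points} now follows by substitution.

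\begin{table}[ht]
  \centering
  \caption{Five points that distinguish the sets of Example~\ref{ex:strict}.}
  \label{tab:points}
  \footnotesize
  \setlength{\tabcolsep}{4pt}
  \renewcommand{\arraystretch}{1.45}
  \begin{tabular}{@{}c c l l l l@{}}
    \toprule
    $x$ & $c^\top x$ & Lies in & Certificate & Not in & Violates \\
    \midrule
    $(\frac12, \frac12, \frac12)$ & $1$ & $O_1$ & midpoint of $(0,0,0), (1,1,1) \in F$ & $F$ & integrality \\
    $(\frac12, \frac12, \frac14)$ & $\frac12$ & $O_2$ & $(\alpha, \beta) = (\frac12, 0)$ & $O_1$ & $x_3 \geq x_1$ \\
    $(\frac12, \frac12, \frac16)$ & $\frac13$ & $O_3 \cap \clos$ & $(\alpha, \beta) = (\frac13, \frac16)$ and $c^\top x \geq 0$ & $O_2$ & $c^\top x \geq x_1$ \\
    $(\frac12, \frac12, 0)$ & $0$ & $\clos$ & $c^\top x \geq 0$ & $O_3$ & $c^\top x \geq x_1 / 2$ \\
    $(1, \frac13, \frac23)$ & $\frac23$ & $O_3$ & $(\alpha, \beta) = (\frac23, \frac13)$ & $\clos$ & second STI \\
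    \bottomrule
  \end{tabular}
\end{table}

\begin{theorem}[{Roland et al.~\cite[Theorem~2]{roland}}]
  \label{thm:hierarchy}
  Any mixed-binary linear program and any BB tree as in Section~\ref{sec:notation} give
  \begin{equation*}
    F \subseteq O_1 = \proj_x (\conv (Q)) \subseteq O_2 \subseteq O_3 \cap \clos.
  \end{equation*}
  There is an instance in which all three inclusions are strict and neither of the sets~$O_3$ and~$\clos$ contains the other.
\end{theorem}

\begin{proof}
  The chain combines Propositions~\ref{prop:first} and~\ref{prop:second}. In Example~\ref{ex:strict}, the first three rows of Table~\ref{tab:points} show that the inclusions are strict. The last two rows show that~$\clos \not\subseteq O_3$ and~$O_3 \not\subseteq \clos$.
\end{proof}

\begin{remark}
  No smaller tree has these properties. Suppose that there are at most two leaves, and let~$w$ be a leaf of largest dual bound. The right-hand side of~\eqref{eq:mean} then equals~$\mu + (l_w - \mu) z_w$ for every flow. Inequality~\eqref{eq:mean} is thus one of the constraints~\eqref{eq:mixing}, so that~$O_3 = O_2 \subseteq \clos$.
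\end{remark}

\section{Conclusion}
\label{sec:conclusion}

This paper proved the hierarchy theorem of~\cite{roland} with one lemma, two propositions, and a table of five points. The proof also locates the losses along the hierarchy. The set~$O_2$ uses the mean of a random dual bound. The set~$O_3$ keeps the visit probabilities of the walk but uses only one threshold at a time. The closure~$\clos$ uses several thresholds at once but replaces the visit probabilities by their union-bound estimates. Table~\ref{tab:points} shows that either loss can exceed the other. The separation algorithms of~\cite{roland} are not part of the hierarchy theorem, and we have not revisited them.

\end{document}
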